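# RMB: A Random Multiscale Bump Regularizer That Makes Nonconvex Bilevel Optimization Well Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for bilevel optimization with a nonconvex lower level often replace lower-level optimality by a value function or Moreau envelope constraint with a tolerance. Without an assumption such as the Polyak–Łojasiewicz condition, no positive tolerance guarantees that the relaxed and exact problems have similar values. We show that adding a small random regularizer to the lower level removes this obstruction. The regularizer is smooth, separable, and drawn without knowledge of the problem. The lower level may be nonconvex, nonsmooth, discrete, or constrained by the leader, and the leader may act after seeing the regularizer. For a bounded follower of dimension $m$ and a Lipschitz upper-level loss, the relaxed, optimistic, pessimistic, and robust values of the regularized problem agree to accuracy $\epsilon$ once the tolerance is $\widetilde{\mathcal O}(\epsilon^2/m^2)$. The leader's dimension does not enter. The exponent of $\epsilon$ is that of a strongly convex lower level and is optimal, and random weight decay cannot attain it. Consequently, a multiplier of order $\widetilde{\mathcal O}(1/\epsilon)$ suffices, and $\widetilde{\mathcal O}(\epsilon^{-2})$ samples suffice to select a globally $\epsilon$-optimal decision in smooth stochastic problems.

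## 1. Introduction

In bilevel optimization, a leader chooses $x$ and a follower responds by minimizing its own loss:

$$\inf_{x\in X,\ y\in\mathcal S(x)} f(x,y),\qquad \mathcal S(x)\triangleq\arg\min_{y\in Y(x)} g(x,y). \tag{1}$$

Here $f$ is the upper-level (UL) loss and $g$ is the lower-level (LL) loss. Algorithms cannot enforce $y\in\mathcal S(x)$ exactly. The TSP method of Lu (2025), for example, works with

$$\inf_{x,y} f(x,y)\quad\text{s.t.}\quad g(x,y)-g^\star_\gamma(x,y)\le\delta,\qquad g^\star_\gamma(x,y)\triangleq\min_{z\in Y(x)}\Big\{g(x,z)+\frac{\|z-y\|_2^2}{2\gamma}\Big\}. \tag{2}$$

The choice $\gamma=\infty$ gives the value function relaxation.

For a nonconvex LL, (2) can be far from (1) at any tolerance. Take $X=\mathbb R$, $Y=\{0,\frac12,1\}$, and

$$f(x,y)=|y-\tfrac12|,\qquad g(x,y)=-xy+\delta\,\mathbf 1\{y=\tfrac12\}.$$

The middle point is never optimal, since its loss exceeds the average loss of the endpoints. It is $\delta$-optimal at $x=0$. Thus (1) has value $\frac12$ and (2) has value $0$.

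The usual remedy for near ties is a random linear term $ay$. It fails here because the leader cancels it by choosing $x=a$. A leader with enough variables can cancel any perturbation, so no regularizer makes the LL well behaved at every $x$. This leaves the following question:

*Can a small regularizer, chosen without knowing the problem, make the optimal value of every nonconvex bilevel problem as insensitive to LL errors as strong convexity would?*

### 1.1. Related Work

**Value Function and Moreau Envelope Methods.** The Moreau envelope reformulation is due to Gao et al. (2023) and was extended to nonconvex LL losses by Liu et al. (2024). Lu (2025) and Alcantara et al. (2026) study KKT points of relaxed problems. Zhang et al. (2026) replace LL optimality by second-order stationarity. Quantitative links to (1) are known when the LL satisfies a Polyak–Łojasiewicz (PŁ) or error bound condition uniformly in $x$ (Shen & Chen, 2023; Kwon et al., 2024). Without such conditions, smooth bilevel problems are as hard as lower semicontinuous minimization (Bolte et al., 2024).

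**Generic and Robust Bilevel Problems.** For a scalar leader and generic smooth data, Jongen & Shikhman (2012) describe the feasible set and Ke et al. (2022) prove partial calmness. Generic perturbations make the LL regular for most $x$ (Bolte et al., 2025; Jiang et al., 2025), but an optimal leader may choose an exceptional $x$. In finite games, optimistic and pessimistic values agree generically (von Stengel & Zamir, 2010), and Gan et al. (2023) give rates under an inducibility assumption. Adding a multiple of $f$ to $g$ also controls ties (Molodtsov, 1976), but in learning this puts the validation loss into the training objective.

**Isolation and Variational Principles.** Random weights isolate the optimum of a fixed discrete problem (Mulmuley et al., 1987; Beier & Vöcking, 2006). Sums of shrinking bumps do the same for a fixed lower semicontinuous function (Deville et al., 1993). Our construction draws on both ideas. Lemma 1 below is a continuous relative of the sensitivity bound of Kane (2014) for unions of unate sets, and its proof uses an injection in the manner of Ta-Shma (2015).

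*Table 1.* Conditions under which LL errors can be controlled. Here $n$ is the leader's dimension.

| Work | LL assumption | Leader | Guarantee |
|---|---|---|---|
| Shen & Chen (2023) | smooth, PŁ at every $x$ | any $n$ | penalty $\mathcal O(1/\epsilon)$ |
| Gan et al. (2023) | finite, inducibility gap | mixed strategies | rate depending on the gap |
| Ke et al. (2022) | generic smooth data | $n=1$ | qualitative |
| Bolte et al. (2025) | semialgebraic, generic tilt | open dense set of $x$ | qualitative |
| **This work** | bounded domain, random regularizer | any $n$, adaptive | $\delta=\widetilde\Theta(\epsilon^2)$, penalty $\widetilde\Theta(1/\epsilon)$ |

### 1.2. Main Contributions of This Work

We answer the question affirmatively, up to logarithms and a polynomial in $m$, using a random multiscale bump (RMB) regularizer. All guarantees concern the problem in which the follower uses this regularizer.

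▶ We bound the gap between the relaxed, optimistic, pessimistic, and robust values. To our knowledge, this is the first polynomial bound that holds for arbitrary nonconvex LL losses and is independent of the leader's decision set.

▶ We derive a $\widetilde{\mathcal O}(1/\epsilon)$ bound on the multiplier needed in (2), and an algorithm with the single-level sample complexity $\widetilde{\mathcal O}(\epsilon^{-2})$, given an LL solver.

▶ We show that these exponents of $\epsilon$ are optimal among regularizers of bounded slope and curvature. Quadratic regularizers are polynomially worse.

The proofs of the upper bounds are in the appendices.

## 2. Random Multiscale Regularization for Bilevel Optimization

Throughout, $\|\cdot\|$ is the maximum norm and $Y(x)\subseteq[0,1]^m$. The follower minimizes $g_p(x,y)\triangleq g(x,y)+p(y)$, with $p$ defined below. From now on, (1) and (2) refer to $g_p$.

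***Inexact Responses.*** For a continuous nondecreasing function $\omega:[0,1]\to[0,\infty)$, define

$$\mathcal S_\omega(x)\triangleq\{y\in Y(x): g_p(x,y)\le g_p(x,z)+\omega(\|z-y\|)\ \ \forall z\in Y(x)\},$$

$$V_\omega\triangleq\inf_{x\in X}\ \inf_{y\in\mathcal S_\omega(x)}f(x,y),\qquad W_\omega\triangleq\inf_{x\in X}\ \sup_{y\in\mathcal S_\omega(x)}f(x,y).$$

A numerical subscript denotes a constant $\omega$. Thus $V_0$ is the optimistic value (1), $W_0$ is the pessimistic value, and

$$V_\omega\le V_0\le W_0\le W_\omega. \tag{3}$$

We mainly use

$$\omega(r)=\delta+\eta r+\kappa r^2. \tag{4}$$

The three terms model an error in LL values, an error in LL gradients, and the proximal term of the Moreau envelope. For $\kappa=m/(2\gamma)$, the value of (2) lies in $[V_\omega,V_0]$.

***The Regularizer.*** Fix a strength $\sigma>0$ and a number of scales $K\ge2$. Let $\varphi:\mathbb R\to[0,1]$ be a $C^\infty$ function that equals $1$ on $[0,1]$, vanishes outside $(-\frac12,\frac32)$, and satisfies $|\varphi'|,|\varphi''|\le20$. One is obtained by mollifying piecewise quadratic ramps of length $0.45$. Put

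$$r_j\triangleq2^{-j},\qquad h_j\triangleq\frac{\sigma r_j^2}{160K}.$$

At scale $j\in\{1,\dots,K\}$, cover $[0,1]$ by the cells $[qr_j/2,(q+1)r_j/2]$ for $0\le q<2^{j+1}$. A *block* $\beta$ consists of a coordinate $i$, a scale $j$, and a parity. Its $2^j$ bumps are

$$\varphi_{\beta,q}(y)\triangleq\varphi(2y_i/r_j-q),\qquad q\text{ of the given parity}.$$

The RMB regularizer is

$$p(y)\triangleq-\sum_{\beta}\sum_q\theta_{\beta,q}\,\varphi_{\beta,q}(y). \tag{5}$$

The coefficients are independent. At scale $j$, each has density proportional to $e^{-K\theta/h_j}$ on $[0,h_j]$.

Every realization is separable, with $|\partial_ip|\le\sigma$ and $|\partial_i^2p|\le\sigma$. It therefore changes smoothness and weak convexity constants by at most $\sigma$. Every minimizer of $g_p(x,\cdot)$ is $m\sigma$-optimal for $g(x,\cdot)$. At most $2mK$ terms of (5) are nonzero at any point.

***Selecting a Decision.*** A solution of (2) may depend on a response that the true follower would not choose, even when the optimal values are close. Algorithm 1 therefore tests each candidate by tilting the LL loss and penalizes candidates whose response moves.

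---

**Algorithm 1** Decision selection with the RMB regularizer

**Input:** $\sigma$, $K$, a tilt $\eta$, a sample size $N$, and a finite set $\mathcal N\subseteq X$

1. Draw $p$. Form the empirical losses $\hat f,\hat g$ from $N$ samples each, and set $\hat g_p=\hat g+p$.
2. **For** each $x\in\mathcal N$:
   - Compute $\hat y\in\arg\min_{z\in Y}\hat g_p(x,z)$.
   - For $i=1,\dots,m$, compute $y^{i,\pm}\in\arg\min_{z\in Y}\{\hat g_p(x,z)\mp2\eta z_i\}$.
   - Set $\rho(x)=\max_{i,\pm}\|y^{i,\pm}-\hat y\|$ and $\mathrm{score}(x)=\hat f(x,\hat y)+2\ell\rho(x)$, with $\ell$ as in A2.
3. **Return** a point $\hat x\in\mathcal N$ of least score.

---

## 3. Theoretical Results

### 3.1. Assumptions

**A1.** (Solvable LL) $X$ is a nonempty Borel subset of a Polish space. The sets $Y(x)\subseteq[0,1]^m$ are nonempty and compact, and their graph is Borel. The function $g$ is real-valued, Borel, and lower semicontinuous in $y$.

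**A2.** (Lipschitz UL) The function $f$ is Borel and bounded below. For some $\ell>0$, $|f(x,y)-f(x,z)|\le\ell\|y-z\|$ for all $x\in X$ and $y,z\in Y(x)$.

*Remark 1.* No continuity in $x$ is required. Any bounded follower domain can be rescaled to the unit cube. An unconstrained LL is covered when its exact and relaxed responses lie in a known cube.

The next assumption is used only for Algorithm 1.

**A3.** (Stochastic losses) $X\subseteq[0,1]^n$, $Y(x)=Y$, $f=\mathbb E F(\cdot;\xi)$, and $g=\mathbb E G(\cdot;\zeta)$. On $[0,1]^{n+m}$, the functions $F$ and $\partial G/\partial y_i$ are bounded in absolute value by $\ell$ and are $\ell$-Lipschitz in $(x,y)$. Also, $2\sigma\le\ell$.

### 3.2. Conditioning, Multipliers, and Sample Complexity

Define

$$\Gamma\triangleq 2^{29}\,m^2K^3/\sigma .$$

The numerical constant has not been optimized.

**Theorem 1.** (*Conditioning of the Regularized Problem*). *Suppose that A1–A2 hold. Let $\epsilon\in[2^{1-K},1]$, and let $\omega$ be given by (4) with $\delta,\eta,\kappa\ge0$ not all zero. With probability at least*

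$$1-\Gamma\Big(\frac{\delta}{\epsilon^2}+\frac{K\eta+\kappa}{\epsilon}\Big), \tag{6}$$

*there is a decision $x^\circ\in X$ such that*

$$\operatorname{diam}\mathcal S_\omega(x^\circ)\le\epsilon,\qquad \sup_{y\in\mathcal S_\omega(x^\circ)}f(x^\circ,y)\le V_\omega+\ell\epsilon. \tag{7}$$

*In particular, all four values in (3) lie in an interval of length $\ell\epsilon$.*

*Remark 2.* One may take $K=\mathcal O(\log(2/\epsilon))$. For failure probability $\varsigma$, the value of (2) is then within $\ell\epsilon$ of (1) with $\delta=\widetilde\Theta(\varsigma\sigma\epsilon^2/m^2)$ and $\gamma=\widetilde\Theta(m^3/(\varsigma\sigma\epsilon))$. A $\sigma$-strongly convex LL also requires $\delta=\mathcal O(\sigma\epsilon^2)$.

Next, let

$$D_\gamma(\lambda)\triangleq\inf_{x\in X,\,y\in Y(x)}\big\{f(x,y)+\lambda\big(g_p(x,y)-g_\gamma^\star(x,y)\big)\big\}.$$

This is the value of the penalized problem, and $D_\gamma(\lambda)-\lambda\delta$ is the Lagrangian dual function of (2).

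**Corollary 1.** (*Size of the Multiplier*). *Under A1–A2, let $\epsilon\in[2^{1-K},1]$, $\lambda>0$, and $\gamma\in(0,\infty]$. Then $V_0-\ell\epsilon\le D_\gamma(\lambda)\le V_0$ with probability at least*

$$1-\frac{\Gamma}{\epsilon}\Big(\frac{4\ell}{\lambda}+\frac m\gamma\Big).$$

**Theorem 2.** (*Sample Complexity*). *Suppose that A1–A3 hold. Let $\epsilon\in[2^{1-K},1]$ and $\varsigma\in(0,1)$, and set*

$$\eta=\frac{\varsigma\epsilon}{8\Gamma K},\qquad \mu=\frac{\eta}{m\ell},\qquad N\ge\frac8{\mu^2}\Big[(n+m)\ln\Big(1+\frac4\mu\Big)+\ln\frac{4(m+1)}{\varsigma}\Big].$$

*Let $\mathcal N$ be a $\mu$-net of $X$. With probability at least $1-\varsigma$, Algorithm 1 returns $\hat x$ with*

$$\max_{y\in\mathcal S_0(\hat x)}f(\hat x,y)\le V_0+4\ell\epsilon.$$

*Remark 3.* The worst population response to $\hat x$ is compared with the global optimistic optimum. The sample size is $\widetilde{\mathcal O}\big(m^6(n+m)\ell^2/(\varsigma\sigma\epsilon)^2\big)$. The order $\epsilon^{-2}$ is already necessary to choose between two noisy decisions with no follower.

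*Remark 4.* Samples are reused, so Theorem 2 is not a bound on stochastic gradient queries. With a grid-based net, the algorithm makes at most $(2m+1)(1+1/\mu)^n$ global LL solves. Exponential cost cannot be avoided in general, since the problem contains global nonconvex minimization at both levels.

### 3.3. Proof Sketch

***Isolation Against the Leader.*** Suppose a good response lies under one bump of a block. Deepening that bump helps the response, and so does making the other bumps shallower. The following lemma needs only this monotonicity, and so avoids a union bound over $x$.

**Lemma 1.** *Let $K\ge2$ and $Q\le2^K$. Let $\theta\in[0,h]^Q$ have independent coordinates, each with density proportional to $e^{-K\theta_q/h}$. For each $q$, let $E_q\subseteq\mathbb R^Q$ be measurable and closed under increasing coordinate $q$ and under decreasing any other coordinate. Then, for $s\ge0$,*

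$$\mathbb P\Big(\theta\in\bigcup_qE_q\setminus\bigcup_q(E_q+se_q)\Big)\le\frac{2Ks}{h}.$$

***From Tolerances to Margins.*** We pass from the relaxed problem to one in which the response must beat all distant competitors by a margin. The requirement is changed one block at a time, and Lemma 1 bounds the probability that the optimal value crosses any given level.

***Self-Bounding Step.*** Integrating over all levels would give an error of order $\delta^{1/3}$. However, only levels near the range of $V_0$, as the current block varies, matter. That range is bounded by the gap $W-V$ at a tolerance of twice the block's amplitude. The resulting inequality bounds the gaps by a constant multiple of their own square root after normalization. Solving it gives the order $\sqrt\delta$.

## 4. Lower Bounds

Call a $C^2$ function $p$ on $[0,1]$ *admissible* if $|p'|,|p''|\le\sigma$.

**Proposition 1.** *Let $\epsilon\in(0,\frac18]$. Each statement below holds for some problem satisfying A1–A2, with $m=1$ in (a)–(c).*

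*(a) For every admissible $p$, $V_0-V_\omega\ge\ell\epsilon$ if $\delta\ge5\sigma\epsilon^2$ or $\eta\ge9\sigma\epsilon$. Also, $V_0-D_\gamma(\lambda)>\ell\epsilon$ if $\lambda<\ell/(18\sigma\epsilon)$.*

*(b) For every admissible $p$, $V_0-V_\omega\ge\ell\epsilon$ if $\kappa\ge4\sigma\epsilon$.*

*(c) For every admissible quadratic $p$ and every $\delta\le\sigma/216$, $V_0-V_\delta\ge\ell(\delta/\sigma)^{1/3}$.*

*(d) Given $m\ge2$ and a distribution on sums $\sum_ip_i(y_i)$ of admissible functions, $W_\delta-V_\delta=\ell$ with probability at least $1-1/e$ at $\delta=2\sigma/m$.*

*Proof.* (a) Take a single decision, $Y=[0,1]$, $f=\ell y$, and $g=4\sigma(y-\frac12)^2$. Then $7\sigma\le g_p''\le9\sigma$, and the minimizer $y^\star$ is within $\frac17$ of $\frac12$. For $0\le d\le\frac14$, the point $y^\star-d$ has UL loss $V_0-\ell d$, LL gap at most $\frac92\sigma d^2$, and LL slope at most $9\sigma d$ in absolute value. Taking $d=\epsilon$ and using convexity proves the first claim. The Moreau gap is at most the LL gap, so $d=2\epsilon$ gives $D_\gamma(\lambda)\le V_0-2\ell\epsilon+18\lambda\sigma\epsilon^2$.

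(b) Take $X=[-2\sigma,2\sigma]$, $Y=\{0,1\}$, $g=xy$, and $f=\ell y+\ell x/(4\sigma)$. Let $\Delta=p(1)-p(0)\in[-\sigma,\sigma]$. The response $0$ is optimal exactly when $x\ge-\Delta$, and the response $1$ costs at least $\ell/2$. Hence $V_0=-\ell\Delta/(4\sigma)$. At $x=-\Delta-4\sigma\epsilon$, the response $0$ lies in $\mathcal S_\omega(x)$ and has UL loss $V_0-\ell\epsilon$.

(c) Let $Y=[0,1]$ and $w=y-\frac12$. Up to a constant, $p=aw+bw^2/2$ with $|a|,|b|\le\sigma$. Take $X=[-\sigma,\sigma]\times[-2\sigma,2\sigma]$ and

$$g=2\sigma|w|^3-x_1w-\tfrac12x_2w^2,\qquad f=\ell\Big(|w|-\frac{x_2}{6\sigma}\Big).$$

Put $s=x_2-b\le3\sigma$. If $s>0$, the even part of $g_p$ strictly decreases in $|w|$ on $[0,s/(6\sigma)]$. The sign of $w$ can be chosen so that the linear part is nonincreasing as well. Hence every minimizer has $|w|\ge s/(6\sigma)$, which is trivially true for $s\le0$. It follows that $V_0\ge-\ell b/(6\sigma)$.

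At $x_1=a$ and $s>0$, the point $w=0$ has LL gap $s^3/(216\sigma^2)$ and UL loss $-\ell(b+s)/(6\sigma)$. Choose $s=6\sigma(\delta/\sigma)^{1/3}\le\sigma$.

(d) Take a single decision, $Y=\{0,1\}^m$, $g=\langle c,y\rangle$, and $f=\ell\cdot(\sum_iy_i\bmod2)$. If $c$ is uniform on $[-2\sigma,2\sigma]^m$, then, given $p$, the events $|c_i+p_i(1)-p_i(0)|\le\delta$ are independent and have probability $1/m$. If any occurs, $\mathcal S_\delta$ contains both parities. Averaging yields a fixed $c$ with the stated probability. ∎

Randomness is also necessary for Theorem 2. Fix an admissible $p$ and let $\Delta=p(1)-p(0)$. Take $X=Y=\{0,1\}$, $F=\frac\ell2(\frac x2+(1-x)y)$, and $G=(\sigma\zeta-\Delta)y$, where $\zeta=\pm1$ has mean $\pm\nu$. The best decision depends on the sign of the mean, and the other decision loses $\ell/4$. As $\nu\to0$, no fixed number of samples identifies that sign.

## 5. Concluding Remarks

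After a small problem-independent perturbation, the optimal value of a nonconvex bilevel problem responds to LL errors at the strongly convex rate, up to logarithms and a polynomial in $m$. This holds even though the LL can remain degenerate at many decisions. It justifies value function and Moreau envelope relaxations without a PŁ condition.

The results concern global values and decisions, and make no claim about the stationary points reached by local methods. For separable regularizers, the right power of $m$ in the tolerance term of (6) lies between one and two and remains open.

# A. Preliminaries

## A.1. Properties of the Bumps

At any point, at most one bump of a block is nonzero. Thus a block of scale $j$ contributes a value in $[-h_j,0]$ to $p$. Each coordinate has two blocks per scale, so

$$|\partial_i^2p|\le\sum_{j=1}^K2h_j\cdot\frac{80}{r_j^2}=\sigma,\qquad |\partial_ip|\le\sum_{j=1}^K2h_j\cdot\frac{40}{r_j}\le\sigma,\qquad -m\sigma\le p\le0.$$

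For a block $\beta$ with coordinate $i$, define

$$d_\beta(y,z)\triangleq\begin{cases}1-\varphi_{\beta,q}(z)&\text{if $y_i$ lies in cell $q$ of $\beta$},\\ 0&\text{if $y_i$ lies in no cell of $\beta$}.\end{cases}$$

The cells of a block are disjoint, so this is well defined, and $0\le d_\beta\le1$. Moreover,

$$\|z-y\|>r_j\quad\Longrightarrow\quad d_\beta(y,z)=1\ \text{ for some block $\beta$ of scale $j$}. \tag{8}$$

To see this, choose $i$ with $|z_i-y_i|>r_j$ and a cell $q$ containing $y_i$. Then $2z_i/r_j-q\notin[-1,2]$, so the corresponding bump vanishes at $z$.

By A2, $f(x,\cdot)$ varies by at most $\ell$ on $Y(x)$. Hence, for every $\omega$,

$$0\le W_\omega-V_\omega\le\ell. \tag{9}$$

## A.2. Measurability

If a Borel set has compact sections, and a Borel function is lower semicontinuous on each section, then the minimum over the section is Borel (Brown & Purves, 1973). Thus all response conditions used here, and the maximum of $f$ over $\mathcal S_\omega(x)$, are Borel in their arguments and in $\theta$. The strict sublevel sets of the optimal values are projections of Borel sets and are therefore universally measurable. We use completed measures throughout.

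# B. Isolation Against the Leader

## B.1. Proof of Lemma 1

We may assume $s\le h$. Let $E=\bigcup_qE_q$ and $E'=\bigcup_q(E_q+se_q)$, so that $E'\subseteq E$. For $\theta\in E$, let $q(\theta)$ be the least $q$ with $\theta\in E_q$, and set

$$\Psi(\theta)=\theta+se_{q(\theta)}\in E'.$$

The map $\Psi$ is injective. Suppose $\Psi(\theta)=\Psi(\theta')$ with $q=q(\theta)<q'=q(\theta')$. Then $\theta'=\theta+se_q-se_{q'}\in E_q$, contradicting the choice of $q'$. If $q=q'$, then $\theta=\theta'$.

Let $\alpha=e^{-Ks/h}$. The map $\Psi$ is a translation on each of finitely many disjoint measurable pieces. It sends $E\cap[0,h-s]^Q$ into $[0,h]^Q$ and multiplies the density by $\alpha$. Since $Q\le2^K\le e^K-1$,

$$\mathbb P\big(\max_q\theta_q>h-s\big)\le Q\,\frac{\alpha^{-1}-1}{e^K-1}\le\alpha^{-1}-1.$$

Therefore

$$\mathbb P(E')\ge\alpha\big(\mathbb P(E)-\alpha^{-1}+1\big)\ge\mathbb P(E)-2(1-\alpha).$$

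The claim follows from $1-\alpha\le Ks/h$. ∎

## B.2. Changing One Margin

Fix $\delta_0\ge0$. Given a real vector $t=(t_\beta)$ indexed by blocks, call $(x,y)$ *$t$-feasible* if $x\in X$, $y\in Y(x)$, and

$$g_p(x,z)-g_p(x,y)\ge-\delta_0+\sum_\beta t_\beta\,d_\beta(y,z)\qquad\forall z\in Y(x). \tag{10}$$

Let $H(t)$ be the infimum of $f$ over such pairs, with $\inf\emptyset=+\infty$. It is nondecreasing in each coordinate of $t$.

**Lemma 2.** *Let $\beta$ be a block of scale $j$, and fix the coefficients of all other blocks. For every $t$, $s\ge0$, and $u\in\mathbb R$,*

$$\mathbb P\big(H(t)<u\le H(t+se_\beta)\big)\le 2Ks/h_j,$$

*where the probability is over the coefficients of $\beta$.*

*Proof.* Write $\theta$ for these coefficients, and allow them to range over all real values. Let $E_q$ be the set of $\theta$ for which some $t$-feasible pair has $f(x,y)<u$ and $y_i$ in cell $q$ of $\beta$. Define $E_*$ in the same way for $y_i$ in no cell of $\beta$.

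If $y_i$ lies in cell $q$, the contribution of $\beta$ to the left side of (10) is

$$\theta_q\big(1-\varphi_{\beta,q}(z)\big)-\sum_{q'\ne q}\theta_{q'}\varphi_{\beta,q'}(z).$$

This is nondecreasing in $\theta_q$ and nonincreasing in every other coordinate. Hence $E_q$ satisfies the hypothesis of Lemma 1.

For such a pair, raising $t_\beta$ by $s$ has the same effect on (10) as lowering $\theta_q$ by $s$. If $y_i$ lies in no cell of $\beta$, raising $t_\beta$ has no effect. Thus

$$\{H(t)<u\}=E_*\cup\bigcup_qE_q,\qquad\{H(t+se_\beta)<u\}=E_*\cup\bigcup_q(E_q+se_q).$$

Lemma 1, with $Q=2^j$, bounds the probability of the difference. ∎

# C. Proof of Theorem 1

Define

$$M\triangleq\max_{1\le j\le K}\frac{\mathbb E\,[W_{2h_j}-V_{2h_j}]}{\ell r_j}.$$

By (9), $M\le2^K<\infty$. We first prove a tail bound in terms of $M$, and then use it to bound $M$.

## C.1. A Tail Bound

**Lemma 3.** *Let $\omega$ be continuous, nondecreasing, and positive on $(0,1]$, and let $1\le k\le K$. Except with probability at most*

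$$\frac{2560\,mK^2(M+4)}{\sigma r_k}\sum_{j=1}^k\frac{\omega(2r_j)}{r_j}, \tag{11}$$

*some $x^\circ$ satisfies (7) with $\epsilon$ replaced by $2r_k$.*

*Proof.* Put $a_j=\omega(2r_j)$, and take $\delta_0=\omega(r_k)$ in (10). Then $\delta_0\le a_j$ for $j\le k$. For blocks of scale $j\le k$, set $t^-_\beta=-a_j$ and $t^+_\beta=3a_j$. For the remaining blocks, set $t^\pm_\beta=0$.

*Step 1: the two endpoints.* Let $y\in\mathcal S_\omega(x)$ and $z\in Y(x)$. If $\|z-y\|\le r_k$, the left side of (10) is at least $-\delta_0$. Otherwise $r_j<\|z-y\|\le2r_j$ for some $j\le k$, and the left side is at least $-a_j$. By (8), the pair $(x,y)$ is $t^-$-feasible. Hence

$$H(t^-)\le V_\omega\le V_0. \tag{12}$$

Now let $(x,y)$ be $t^+$-feasible. If $z\in Y(x)$ and $r_j<\|z-y\|\le2r_j$ with $j\le k$, then (8) gives

$$g_p(x,z)-g_p(x,y)\ge3a_j-\delta_0\ge2a_j>\omega(\|z-y\|).$$

Thus $z\notin\mathcal S_\omega(x)$, and so

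$$\mathcal S_\omega(x)\subseteq\{z:\|z-y\|\le r_k\}. \tag{13}$$

Since $\mathcal S_\omega(x)$ contains an exact minimizer, A2 yields

$$H(t^+)\ge V_0-\ell r_k. \tag{14}$$

*Step 2: the range of $V_0$ over one block.* Fix a block $\beta$ of scale $j\le k$. Let $\mathcal S'(x)$ be the set of $h_j$-minimizers of the LL loss with block $\beta$ deleted. That block takes values in $[-h_j,0]$, so

$$\mathcal S_0(x)\subseteq\mathcal S'(x)\subseteq\mathcal S_{2h_j}(x).$$

Put $L_\beta=\inf_x\inf_{y\in\mathcal S'(x)}f(x,y)$ and $U_\beta=\inf_x\sup_{y\in\mathcal S'(x)}f(x,y)$. These quantities depend only on the other blocks, and

$$V_{2h_j}\le L_\beta\le V_0\le U_\beta\le W_{2h_j}.$$

In particular, $\mathbb E[U_\beta-L_\beta]\le M\ell r_j$.

*Step 3: changing the margins.* Let $Z(t)$ be $H(t)-V_0$ clipped to $[-2\ell r_k,2\ell r_k]$. For deterministic $t$ and $s\ge0$,

$$\begin{aligned}
Z(t+se_\beta)-Z(t)&=\int_{V_0-2\ell r_k}^{V_0+2\ell r_k}\mathbf 1\{H(t)<u\le H(t+se_\beta)\}\,du\\
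&\le\int_{L_\beta-2\ell r_k}^{U_\beta+2\ell r_k}\mathbf 1\{H(t)<u\le H(t+se_\beta)\}\,du .
\end{aligned}$$

Condition on the other blocks, which fixes the limits of the last integral, and apply Lemma 2. Since $r_k\le r_j$,

$$\mathbb E[Z(t+se_\beta)-Z(t)]\le\frac{2Ks}{h_j}(M+4)\ell r_j.$$

Move from $t^-$ to $t^+$ one block at a time. There are $2m$ blocks of scale $j$, each with $s=4a_j$. Therefore

$$\mathbb E[Z(t^+)-Z(t^-)]\le\frac{2560\,mK^2(M+4)\ell}{\sigma}\sum_{j=1}^k\frac{a_j}{r_j}.$$

The difference is nonnegative. By Markov's inequality, $Z(t^+)-Z(t^-)<\ell r_k$ except with probability at most (11).

*Step 4: removing the clipping.* By (12) and (14), $Z(t^-)\le0$ and $Z(t^+)\ge-\ell r_k$. On the event just obtained, we also have $Z(t^+)<\ell r_k$ and $Z(t^-)>-2\ell r_k$. Neither value is clipped, so

$$H(t^+)<H(t^-)+\ell r_k\le V_\omega+\ell r_k.$$

Choose a $t^+$-feasible pair $(x^\circ,y^\circ)$ with $f(x^\circ,y^\circ)<V_\omega+\ell r_k$. Then (13) and A2 give both claims. ∎

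## C.2. The Self-Bounding Step

**Lemma 4.** $M+4\le66^2\,mK$.

*Proof.* Fix $j$, and put

$$T=\frac{W_{2h_j}-V_{2h_j}}{\ell}\in[0,1],\qquad b=32\,r_j\sqrt{mK(M+4)}.$$

Apply Lemma 3 with $\omega\equiv2h_j$. Since $\sum_{j'\le k}1/r_{j'}\le2/r_k$, we obtain

$$\mathbb P(T>2r_k)\le64\,mK(M+4)\,\frac{r_j^2}{r_k^2}\qquad(1\le k\le K).$$

Every $u\in[2r_K,1]$ satisfies $2r_k\le u<4r_k$ for some such $k$. Hence $\mathbb P(T>u)\le b^2/u^2$ for all $u\ge2r_K$. Since $b\ge2r_K$,

$$\mathbb E\,T\le b+\int_b^\infty\frac{b^2}{u^2}\,du=2b.$$

Dividing by $r_j$ and maximizing over $j$ gives $M\le64\sqrt{mK(M+4)}$. As $4\le2\sqrt{M+4}$, it follows that $M+4\le66\sqrt{mK(M+4)}$. The claim follows because $M$ is finite. ∎

## C.3. Completing the Proof

Choose $k\in\{1,\dots,K\}$ with $2r_k\le\epsilon<4r_k$. For $\omega$ as in (4),

$$\sum_{j=1}^k\frac{\omega(2r_j)}{r_j}\le\frac{2\delta}{r_k}+2K\eta+4\kappa\le8\Big(\frac\delta\epsilon+K\eta+\kappa\Big).$$

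Substitute this bound and Lemma 4 into (11). Using $1/r_k<4/\epsilon$ and $2560\cdot66^2<2^{24}$ gives (6). ∎

# D. Proofs of the Consequences

## D.1. Proof of Corollary 1

Write $c=g_p-g^\star_\gamma\ge0$ and $\kappa=m/(2\gamma)$. Exact responses have $c=0$, so $D_\gamma(\lambda)\le V_0$.

Suppose that some pair satisfies $f+\lambda c<V_0-\ell\epsilon$. Let $i\ge0$ be the integer with

$$2^i\le1+\frac{\lambda c}{\ell\epsilon}<2^{i+1}.$$

Then $c\le\delta_i\triangleq2^{i+1}\ell\epsilon/\lambda$ and $f<V_0-2^i\ell\epsilon$. For $\omega_i(r)=\delta_i+\kappa r^2$, this implies

$$V_0-V_{\omega_i}>2^i\ell\epsilon.$$

By (9), this is impossible when $2^i\epsilon>1$. Otherwise, Theorem 1 at accuracy $2^i\epsilon$ bounds its probability by

$$2^{-i}\,\frac\Gamma\epsilon\Big(\frac{2\ell}\lambda+\kappa\Big).$$

Summing over $i\ge0$ proves the corollary. ∎

## D.2. Proof of Theorem 2

**Uniform Estimation.** Take a $(\mu/4)$-net of $[0,1]^{n+m}$ with at most $(1+4/\mu)^{n+m}$ points. At each net point, consider the $m+1$ sample means $\hat f$ and $\partial\hat g/\partial y_i$. By Hoeffding's inequality, each has error greater than $\ell\mu/2$ with probability at most $2e^{-N\mu^2/8}$. Moving off the net adds at most $\ell\mu/2$.

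Thus, with probability at least $1-\varsigma/2$, all these errors are uniformly at most $\ell\mu=\eta/m$. In particular,

$$|\hat f-f|\le\eta,\qquad \hat g(x,\cdot)-g(x,\cdot)\ \text{is $\eta$-Lipschitz for every }x. \tag{15}$$

By Theorem 1 with $\omega(r)=4\eta r$, a decision $x^\circ$ satisfying (7) exists with probability at least $1-\varsigma/2$. Assume that both events hold.

**Every Score Bounds the True Loss.** Fix $x\in\mathcal N$ and $y^\star\in\mathcal S_0(x)$. Choose $i$ and a sign such that

$$d\triangleq\|y^\star-\hat y\|=\pm(y^\star_i-\hat y_i),$$

and let $z=y^{i,\pm}$. By (15), $\hat g_p(x,y^\star)\le\hat g_p(x,\hat y)+\eta d$. The optimality of $\hat y$ and of $z$ then gives

$$\begin{aligned}
\hat g_p(x,\hat y)-2\eta\rho(x)&\le\hat g_p(x,z)\mp2\eta(z_i-\hat y_i)\\
&\le\hat g_p(x,y^\star)-2\eta d\le\hat g_p(x,\hat y)-\eta d.
\end{aligned}$$

Hence $d\le2\rho(x)$, and

$$f(x,y^\star)\le\mathrm{score}(x)+\eta. \tag{16}$$

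**Some Score Is Nearly Optimal.** Choose $x\in\mathcal N$ with $\|x-x^\circ\|\le\mu$. By A3, $g(x,\cdot)-g(x^\circ,\cdot)$ is Lipschitz with constant $m\ell\mu=\eta$. Each of the $2m+1$ objectives minimized at $x$ therefore differs from $g_p(x^\circ,\cdot)$ by a $4\eta$-Lipschitz function. All their minimizers lie in $\mathcal S_\omega(x^\circ)$.

By (7), $\rho(x)\le\epsilon$ and

$$\hat f(x,\hat y)\le f(x^\circ,\hat y)+2\eta\le V_0+\ell\epsilon+2\eta.$$

Thus $\mathrm{score}(\hat x)\le\mathrm{score}(x)\le V_0+3\ell\epsilon+2\eta$. Applying (16) at $\hat x$ and using $3\eta\le\sigma\epsilon\le\ell\epsilon$ completes the proof. ∎
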